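\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Estimating the extreme value index from the roughness of Brown--Resnick storms on a dense network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the space-time trend model for heavy rainfall, the extreme value index $\gamma$ is estimated by pooling all exceedances of one common threshold. We ask what is gained when the network becomes dense in a fixed region, so that further stations only record the same $K$ storms.

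Suppose that above the threshold the margins are generalized Pareto with $\gamma>-1/2$ and the dependence is Brown--Resnick, with a power variogram of exponent in $(0,2)$. Suppose also that the $m$ stations have mutual distances at least of order $m^{-1/2}$, and that the log-scedasis is bounded and smooth in space; it may vary arbitrarily in time. As $K,m\to\infty$, the best attainable error for $\gamma$ is of order $|\gamma|K^{-1/2}+(Km)^{-1/2}$. It is attained by comparing the spatial roughness of storms at different levels, without estimating the trend or the variogram. The estimator is location and scale invariant and has Hill's asymptotic variance $\gamma^2/K$. At $\gamma=0$ its error is smaller than that of the pooled moment estimator by a factor of order $\surd m$.

The same comparison gives a test of $\gamma=0$ that keeps its level in finite samples under any Pareto dependence structure.
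\end{abstract}

\vspace{0.5cm}\noindent{\bf Key words}: Brown--Resnick process; Extreme precipitation; Extreme value index; Infill asymptotics; Minimax rate; Peaks-Over-Threshold; Scedasis; Variogram.

\section{Introduction}

Estimates of the extreme value index $\gamma$ of daily rainfall tend to be small, and its sign and size govern every extrapolation beyond the record. A single gauge says little about it, so stations are usually pooled (Buishand, de Haan and Zhou 2008). Ferreira, Friederichs, de Haan, Neves and Schlather (2017) do this in the presence of trends. They hold $\gamma$ constant and let the frequency of extremes vary through a scedasis function $c(t,s)$, in the sense of Einmahl, de Haan and Zhou (2016). They apply the moment estimator to all $k$ exceedances of a threshold common to all days and stations. Only afterwards do they fit a Brown--Resnick model, with an anisotropic power variogram.

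The $k$ exceedances fall on a smaller number $K$ of days, which we call storms. If gauges are added within a fixed region, $k$ grows in proportion to their number $m$, while $K$ stays of the same order. We ask whether the additional exceedances say anything about $\gamma$ in this model. For the pooled moment estimator they do not improve the rate (Remark \ref{pooled_rem}).

They do carry information, of a kind that pooling discards. Let $\sigma$ be the generalized Pareto scale at the threshold. Where the excess is $x$, differences between neighbouring gauges are proportional to $\sigma+\gamma x$. Heavier storms are therefore rougher if $\gamma>0$ and smoother if $\gamma<0$, and a dense network measures roughness very precisely.

We work with $\gamma>-1/2$, a variogram exponent in $(0,2)$, well-separated stations and a scedasis that is smooth in space. We show that $\gamma/\sigma$ can then be estimated at rate $(Km)^{-1/2}$, as if all exceedances were independent, and $\gamma$ at rate
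\begin{equation}\label{rate}
|\gamma|K^{-1/2}+(Km)^{-1/2},
\end{equation}
in both cases up to a bias term for departures from the limit model (Theorem \ref{main_teo}). Neither term of \eqref{rate} can be improved, whatever the layout of the stations (Theorem \ref{lower_teo}). In the limit model two storms, one lying wholly above the other, already determine $\gamma/\sigma$ as $m\to\infty$ (Proposition \ref{two_prop}).

The closest earlier work is Einmahl, Ferreira, de Haan, Neves and Zhou (2022), who obtain the asymptotic variance of the pooled likelihood estimator under spatial dependence. Daouia, Padoan and Stupfler (2021) find optimal weights for pooling Hill estimators. That dependence can improve the estimation of marginal parameters is known from Ahmed and Einmahl (2019) and, outside extreme value theory, from Medovikov, Panchenko and Prokhorov (2024). In these papers the number of dependent series is fixed and the gain is a constant factor. On dense grids, Drees, de Haan and Turkman (2018) transfer marginal estimators from continuously to discretely observed processes, and Robert (2020) studies power variations of Brown--Resnick processes with known margins. We know of no earlier result in which the density of a network improves the rate for $\gamma$. The price is a stronger assumption on the dependence than a domain of attraction condition.

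Several of the ideas used are classical. Choosing a power transformation from the relation between spread and level goes back to Bartlett (1947) and Box and Cox (1964). Quadratic variations of higher-order differences are used by Istas and Lang (1997) and, for transformed Gaussian fields, by Chan and Wood (2004). That infill sampling identifies some combinations of parameters and not others is familiar from Zhang (2004).

\section{Methodology}

\subsection{Theoretical framework}

Let $s_1,\ldots,s_m$ be distinct stations in $S=[0,1]^2$ and let $u$ be a non-random threshold. A \emph{storm} is a day on which some station exceeds $u$. We condition on the dates of the storms and number them $i=1,\ldots,K$. The data are the excesses $X_{ij}=X_i(s_j)$ over $u$, set to zero where there is no exceedance.

Let $V_i$ be a random vector in $\R^m$ with $Ee^{\max V_i}<\infty$. On the exponential scale, the Pareto law with spectral vector $V_i$ (Ferreira and de Haan 2014) is the law of $Y_i$ given by
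\begin{equation}\label{storm}
Ef(Y_i)=\frac1{Ee^{\max V_i}}\,E\int_{\R}f(x+V_i)\,1_{\{x+\max V_i>0\}}\,e^{-x}\,dx .
\end{equation}
Write $G(y)=G_\gamma(y)=(e^{\gamma y}-1)/\gamma$, read as $y$ if $\gamma=0$. We suppose that
\begin{equation}\label{model}
X_{ij}=\sigma\,G(Y_{ij}+e_{ij})\,1_{\{Y_{ij}>0\}},\qquad \sigma>0,
\end{equation}
where the pairs $(Y_i,e_i)$ are independent. The errors $e_{ij}$ account for a finite threshold. The case $e_{ij}=0$ is called the \emph{limit model}. Because the threshold is common, $\sigma$ and $\gamma$ are the same for all days and stations, and the trend enters only through $V_i$.

Fix $\alpha\in(0,2)$ and $B\geq2$. The conditions are as follows.
\begin{enumerate}
\item[(C1)] {\it Dependence and trend.} The spectral vectors are of Brown--Resnick type,
\[
V_{ij}=W(s_j)-v(s_j-s_0)/2+\log c_i(s_j).
\]
Here $W$ is a continuous centred Gaussian field with $W(s_0)=0$ and
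\[
\var\{W(s)-W(s')\}=v(s-s')=|A(s-s')|^\alpha .
\]
The singular values of the matrix $A$ lie in $[1/B,B]$. The functions $\log c_i$ and their partial derivatives up to order two are bounded by $B$ on $S$.
\item[(C2)] {\it Network.} $|s_j-s_l|\geq m^{-1/2}/B$ for $j\neq l$.
\item[(C3)] {\it Index and second order.} $-1/2+1/B\leq\gamma\leq B$. For some $\eta\in[0,1)$, whenever $Y_{ij},Y_{il}>0$,
\[
|e_{ij}|\leq\eta Y_{ij},\qquad |e_{ij}-e_{il}|\leq\eta\left(|Y_{ij}-Y_{il}|+|s_j-s_l|^{\alpha/2}\right).
\]
\end{enumerate}
The function $c_i$ is the scedasis on the date of storm $i$. No relation between different $c_i$ is assumed. The law \eqref{storm} does not depend on $s_0$ (Kabluchko, Schlather and de Haan 2009), and we take $s_0=(-2,-2)$. Under (C1) a storm has on average $\sum_jc_i(s_j)/Ee^{\max V_i}$ exceedances, which is of order $m$. Thus $k$ is of order $Km$.

\begin{remark}\label{maxstable_rem}
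Let rainfall on $n$ independent days be $U\{c(i/n,s)Z_i(s)\}$. Here the $Z_i$ are max-stable Brown--Resnick processes with unit Fr\'echet margins, $v$ and $c$ are as in (C1), and $U$ is the tail quantile function of a distribution $F$. Take $u=U(n/n')$.

On each day the number of spectral functions that exceed $u$ at some station is Poisson, with mean of order $n'/n$. If $n'\to\infty$ and $n'^2/n\to0$, then with probability tending to one $K$ is of order $n'$ and no day has two such functions. Conditionally on this event and on the dates, \eqref{model} holds with $Y_{ij}+e_{ij}=\varphi(Y_{ij})$, where $\sigma G\{\varphi(y)\}=U(e^yn/n')-u$.

The derivative $\varphi'$ is the ratio of the generalized Pareto hazard rate to that of $F$. So the error bounds in (C3) hold if this ratio is within $\eta$ of one above $u$.
\end{remark}

\subsection{Estimation of the extreme value parameters}\label{est_sect}

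We first estimate $\tau=\gamma/\sigma$. Let $m\geq6$. Cut $S$ into $\lfloor(m/6)^{1/2}\rfloor^2$ equal squares, and in each square form as many disjoint groups of four stations as possible. At most three stations per square are left over. Hence there are at least $m/8$ groups, each of diameter $O(m^{-1/2})$.

For group $p$, with stations $s_{p1},\ldots,s_{p4}$, choose a unit vector $\lambda_p\in\R^4$ with
\[
\sum_l\lambda_{pl}=0,\qquad\sum_l\lambda_{pl}s_{pl}=0 .
\]
This is possible, since these are three equations in four unknowns. The contrast $\Lambda_pf=\sum_l\lambda_{pl}f(s_{pl})$ vanishes on affine functions.

Call a storm \emph{widespread} if all stations exceed $u$. Put $M_i=\max_jX_{ij}$. For $t>-1/\max_iM_i$, the \emph{roughness} of a widespread storm is
\begin{equation}\label{rough}
R_i(t)=\left[\sum_p\left\{\frac{\Lambda_pX_i}{1+tX_i(s_{p1})}\right\}^2\right]^{1/2}.
\end{equation}
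Pair the widespread storms in order of date, and relabel the storms so that the pairs are $(2l-1,2l)$, $l=1,\ldots,J$. Define
\[
D_l(t)=R_{2l}(t)-R_{2l-1}(t),\qquad \varsigma_l=\sign\Big(\min_jX_{2l,j}-\min_jX_{2l-1,j}\Big),
\]
and
\[
T(t)=\sum_{l=1}^J\varsigma_lD_l(t).
\]
So $T(t)$ is the total roughness of the heavier members of the pairs minus that of the lighter ones.

Let $M_{(1/2)}$ and $M_{(3/4)}$ be the median and upper quartile of $M_1,\ldots,M_K$. Following Pickands (1975), take the preliminary value
\[
\tilde\tau=(M_{(3/4)}-2M_{(1/2)})/M_{(1/2)}^2 .
\]
Let $\hat\tau$ be a zero of $T$ nearest to $\tilde\tau$, or $0$ if there is no such zero, and put
\begin{equation}\label{ghat}
\hat\gamma=\frac1K\sum_{i=1}^K\log(1+\hat\tau M_i).
\end{equation}
Formula \eqref{ghat} is the likelihood estimator of $\gamma$ for given $\tau$ (Grimshaw 1993). Equivalently, it is the estimator of Hill (1975), or that of Falk (1995) for a known endpoint, with the origin moved to $u-1/\hat\tau$. It is invariant under changes of location and scale. It does not use $\alpha$, $A$, $B$ or the scedasis.

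\begin{theorem}\label{main_teo}
Consider any sequence of models satisfying (C1)--(C3) with fixed $\alpha$ and $B$, such that $K\to\infty$, $m\to\infty$ and $\eta\surd K\to0$. Then
\[
\sigma(\hat\tau-\tau)=O_P\{(Km)^{-1/2}+\eta\}
\]
and
\[
\hat\gamma-\gamma=\frac\gamma K\sum_{i=1}^K(E_i-1)+O_P\{(Km)^{-1/2}+\eta\},
\]
where the $E_i=\max Y_i$ are independent standard exponential variables. In particular, for fixed $\gamma$,
\[
\surd K\,(\hat\gamma-\gamma)\ \mathop{\longrightarrow}^{d}\ N(0,\gamma^2).
\]
\end{theorem}

No relation between $K$ and $m$ is required. For comparison, maximum likelihood based on $K$ independent generalized Pareto excesses has asymptotic variance $(1+\gamma)^2/K$. Hill's original estimator has variance $\gamma^2/K$, but it requires $\gamma>0$ and $\sigma/u$ close to $\gamma$.

\begin{remark}\label{pooled_rem}
Pooling does not achieve the rate \eqref{rate}. Take the limit model under (C1), with $\gamma=0$. Consider the pooled moment estimator in the form it takes for $\sigma/u\to0$, namely $1-\frac12(1-\mu_1^2/\mu_2)^{-1}$, where
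\[
\mu_l=\frac{\sum_iU_{il}}{\sum_iU_{i0}},\qquad U_{il}=\frac1m\sum_jY_{ij}^l\,1_{\{Y_{ij}>0\}} .
\]
The $U_{il}$ have bounded moments of all orders, and $EU_{il}=l!\,EU_{i0}$. By Taylor's formula the estimator equals
\[
\frac{\sum_i(U_{i2}/2-2U_{i1}+U_{i0})}{\sum_iU_{i0}}+O_P(1/K).
\]
The terms in the numerator are independent and centred. They are at least one on the event $\min Y_i\geq4$, whose probability is bounded away from zero by Lemma \ref{level_lem}. By Lyapunov's theorem the error is of exact order $K^{-1/2}$, however large $m$ is.
\end{remark}

The number of storms need not grow for $\tau$ to be recovered.

\begin{proposition}\label{two_prop}
Consider the limit model under (C1) and (C2), with $K=2$, any fixed $\gamma\in\R$, and $m\to\infty$. The event that both storms are widespread and $M_1<\min_jX_{2j}$ has probability bounded away from zero. Conditionally on it, with probability tending to one, the equation $R_1(t)=R_2(t)$ has exactly one solution $\hat t$, and $\sigma(\hat t-\tau)=O_P(m^{-1/2})$.
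\end{proposition}

If $\gamma\neq0$, two such storms thus reveal its sign. If $\gamma<0$, they also reveal the right endpoint $u-1/\tau$.

\subsection{A statistical test for the Gumbel case}

The roughness $R_i(\tau)$ is independent of the level of the storm under any Pareto law. This gives a confidence set for $\tau$, and a test of $H_0:\gamma=0$, whose validity does not rest on (C1) or (C2).

\begin{theorem}\label{test_teo}
Consider the limit model and let $z>0$.

(i) For every $\gamma\in\R$, every $K$, every $m\geq6$ and arbitrary spectral vectors $V_1,\ldots,V_K$ in \eqref{storm},
\[
\pr\Big[\,|T(\tau)|>z\Big\{\sum_lD_l(\tau)^2\Big\}^{1/2}\Big]\leq2e^{-z^2/2}.
\]
Hence the test that rejects $H_0$ when $|T(0)|>z\{\sum_lD_l(0)^2\}^{1/2}$ has level at most $2e^{-z^2/2}$.

(ii) Under (C1) and (C2), its power tends to one if $K\to\infty$, $m\to\infty$, $|\gamma|\leq1/4$ and $Km\gamma^2\to\infty$.
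\end{theorem}

\subsection{Best attainable rate}

The next result holds for every layout of the stations, so clustering them does not improve on \eqref{rate}.

\begin{theorem}\label{lower_teo}
Let $K\geq1$ and $m\geq2$, with arbitrary distinct stations in $S$. Let $P_0$ be the law of the data in the limit model under (C1) and (C3), with $c_i\equiv1$. For $a\in\R$ define two further limit models.
\begin{itemize}
\item $P_1$ is obtained by replacing $\gamma$ with $\gamma+a(Km)^{-1/2}$.
\item $P_2$ is obtained by replacing $(\gamma,\sigma,v)$ with $(\gamma/b,\sigma/b,b^2v)$, where $b=1+aK^{-1/2}$, and taking $\log c_i(s)=b(b-1)v(s-s_0)/2$.
\end{itemize}
For every $\theta\in(0,1)$ there is $a_0>0$, depending only on $\alpha$, $B$ and $\theta$, with the following property. If $|a|\leq a_0$, both models satisfy (C1) and (C3) with $2B$ in place of $B$, and both are within total variation distance $\theta$ of $P_0$.

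Consequently there is $C=C(\alpha,B)$ such that every estimator of the index has error at least
\[
C^{-1}\{|\gamma|K^{-1/2}+(Km)^{-1/2}\}
\]
with probability at least $1/4$ under one of three such models.
\end{theorem}

The comparison with $P_1$ also shows that the rate for $\tau$ in Theorem \ref{main_teo} is optimal in the limit model. It shows too that no test of $H_0$ has asymptotic power above its level when $Km\gamma^2\to0$. The comparison with $P_2$ shows that the size of a non-zero $\gamma$ cannot be learnt from a fixed number of storms. All proofs are in the Appendix.

\section{Discussion}

For the cold season in North-West Germany, Ferreira et al.\ (2017) report an index of $0.07$, a threshold of $21.3$ and a scale of $4.98$. With these values $\gamma^2=0.005$ and $(1+\gamma)^2=1.14$, while $\sigma/u=0.23$ is far from $\gamma$. This is the range in which Theorem \ref{main_teo} promises most. We have not analysed those data, and the theorem does not say how much of the gain is available with 68 stations.

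Only rates are shown to be optimal. Widespread storms form a fraction of all storms that does not vanish as $m\to\infty$, but in a large region this fraction is small, and the method is then better applied to sub-regions.

The gain also rests on the model holding at short distances. Rounding or measurement error comparable to the differences between neighbouring gauges is not covered by (C3). Under the assumptions of Theorem \ref{main_teo}, $\sigma(\hat\tau-\tilde\tau)=O_P(K^{-1/2})$, so a much larger discrepancy between the two estimates would be evidence against the model.

\section*{Appendix}

Throughout, $\delta=m^{-1/2}$ and $\|\cdot\|_q$ is the $L^q$ norm of a random variable, $2\leq q<\infty$. Constants $C$ depend only on $\alpha$, $B$ and $q$. By scale equivariance we take $\sigma=1$, so that $\tau=\gamma$. Put
\[
h(y)=\frac{G(y)}{1+\gamma G(y)}=\frac{1-e^{-\gamma y}}\gamma,\qquad \kappa=\frac12-\frac1{2B}.
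\]
Under (C3) we have $\max(-\gamma,0)\leq\kappa-1/(2B)$ and $\kappa<1/2$.

The first lemma is a standard property of Pareto processes (Dombry and Ribatet 2015).

\begin{lemma}\label{level_lem}
Let $Y$ have the law \eqref{storm} with spectral vector $V$, and let $\ell$ be $\max$ or $\min$. Given $\ell(Y)>0$, the variable $\ell(Y)$ is standard exponential and independent of $Y-\ell(Y)$. The latter has the law of $V-\ell(V)$ under the measure with density $e^{\ell(V)}/Ee^{\ell(V)}$.

Under (C1), $\pr(\min Y>0)\geq1/C$. Moreover, if $f$ depends only on the differences between coordinates, then conditionally on $\min Y>0$,
\begin{equation}\label{transfer}
\|f(Y)\|_q\leq C\|f(V)\|_{2q}.
\end{equation}
\end{lemma}

\begin{proof}
Substituting $y=x+\ell(V)$ in \eqref{storm} gives the first part, and also
\[
\pr(\min Y>0)=Ee^{\min V}/Ee^{\max V}.
\]
Under (C1), $\max_j|V_j|\leq C+\sup_S|W|$, and the supremum has Gaussian tails uniformly in $A$. Hence the ratio is at least $1/C$, and the density $e^{\min V}/Ee^{\min V}$ is bounded in $L^2$. The Cauchy--Schwarz inequality gives \eqref{transfer}.
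\end{proof}

For a widespread storm we call $L_i=\min Y_i$ its \emph{level}, $Y_i-L_i$ its \emph{shape}, and $\omega_i=E_i-L_i$ its \emph{range}. Under (C1) the range has bounded exponential moments of all orders, by \eqref{transfer}.

For $y\in\R^m$, regarded as a function on the stations, let
\[
d_{pl}(y)=y(s_{pl})-y(s_{p1}),\qquad \zeta_p(y)=\sum_l\lambda_{pl}G\{d_{pl}(y)\},\qquad\zeta=(\zeta_p)_p .
\]
Since $\{G(y')-G(y)\}/\{1+\gamma G(y)\}=G(y'-y)$, a widespread storm has
\begin{equation}\label{Rzeta}
R_i(\gamma)=|\zeta(Y_i+e_i)|.
\end{equation}

\begin{lemma}\label{conc_lem}
Suppose (C1), (C2) and $|\gamma|\leq B$. Let $r^2=E|\zeta(W)|^2$, which does not depend on $i$. For $m\geq C$,
\[
m\delta^\alpha/C\leq r^2\leq Cm\delta^\alpha,\qquad \big\|\,|\zeta(V_i)|/r-1\big\|_q\leq Cm^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{spectral}
v(x)=\int_{\R^2}|e^{\mathrm i\xi\cdot x}-1|^2f_v(\xi)\,d\xi,\qquad C^{-1}\leq|\xi|^{2+\alpha}f_v(\xi)\leq C .
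\end{equation}
So a non-zero contrast of $W$ at distinct points has positive variance. The rescaled points $(s_{pl}-s_{p1})/\delta$ are bounded and at least $1/B$ apart. Homogeneity of $v$ and compactness therefore give $\delta^\alpha/C\leq\var(\Lambda_pW)\leq C\delta^\alpha$.

Each $d_{pl}(W)$ is centred Gaussian with variance at most $C\delta^\alpha$, and $|G(x)-x|\leq Cx^2e^{B|x|}$. Hence $\|\zeta_p(W)-\Lambda_pW\|_q\leq C\delta^\alpha$. This proves the bounds for $r$.

Next put $\rho_{pp'}=1+|s_{p1}-s_{p'1}|/\delta$. Two contrasts of $W$, with coefficients $a_j$ and $b_l$, have covariance $-\frac12\sum a_jb_lv(s_j-s_l)$. The derivatives of $v$ of order $n\leq4$ are bounded by $C|x|^{\alpha-n}$. Apply Taylor's formula in both arguments when $\rho_{pp'}$ is large, and the Cauchy--Schwarz inequality otherwise. This yields
\begin{align*}
|\cov(\Lambda_pW,\Lambda_{p'}W)|&\leq C\delta^\alpha\rho_{pp'}^{\alpha-4},\\
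|\cov\{d_{pl}(W),d_{p'l'}(W)\}|&\leq C\delta^\alpha\rho_{pp'}^{\alpha-2}.
\end{align*}
By (C2), for fixed $p$ the $j$th smallest $\rho_{pp'}$ is at least $j^{1/2}/C$. The absolute row sums of the two covariance matrices, and thus their operator norms, are therefore at most
\begin{equation}\label{opnorm}
C\delta^\alpha\sum_{j\leq m}j^{\alpha/2-2}\leq C\delta^\alpha\qquad\text{and}\qquad C\delta^\alpha\sum_{j\leq m}j^{\alpha/2-1}\leq C,
\end{equation}
respectively.

Let $Q=|\zeta(W)|^2$. Its derivative in a direction $w\in\R^m$ is
\[
2\sum_p\zeta_p(W)\Lambda_pw+2\sum_{p,l}\zeta_p(W)\lambda_{pl}\{e^{\gamma d_{pl}(W)}-1\}d_{pl}(w).
\]
Write $\{W(s_j)\}_j$ as a linear image of a standard normal vector, and let $\nabla Q$ be the gradient with respect to that vector. Then $|\nabla Q|^2$ is the conditional variance of the last display, given $W$, when $w$ is an independent copy of $W$. By \eqref{opnorm},
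\[
|\nabla Q|^2\leq C\delta^\alpha\sum_p\zeta_p(W)^2+C\sum_{p,l}\zeta_p(W)^2\{e^{\gamma d_{pl}(W)}-1\}^2 .
\]
The right-hand side has $L^q$ norm at most $Cm\delta^{2\alpha}$. The Gaussian Poincar\'e inequality in $L^q$ (Pisier 1986) states that $\|Q-EQ\|_q\leq C_q\|\,|\nabla Q|\,\|_q$, with $C_q$ independent of the dimension. Thus $\|Q/r^2-1\|_q\leq Cm^{-1/2}$. The same bound holds for $Q^{1/2}/r-1$, because $|x^{1/2}-1|\leq|x-1|$.

Finally, $f=V_i-W$ is a non-random function with bounded derivatives up to order two on $S$. Therefore $|\Lambda_pf|\leq C\delta^2$ and $|d_{pl}(f)|\leq C\delta$. From
\[
\zeta_p(W+f)-\zeta_p(W)=\Lambda_pf+\sum_l\lambda_{pl}\int_0^{d_{pl}(f)}\big[e^{\gamma\{d_{pl}(W)+x\}}-1\big]dx
\]
we get $\|\zeta_p(V_i)-\zeta_p(W)\|_q\leq C\delta^{1+\alpha/2}$. Summing squares over $p$ gives $\|\,|\zeta(V_i)-\zeta(W)|\,\|_q\leq Cr\delta$, which completes the proof.
\end{proof}

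We shall use the following identity twice. If $L$ and $L'$ are independent standard exponential variables, and $g$ is smooth and monotone with $E|g(L)|<\infty$, then
\begin{equation}\label{signid}
E\{\sign(L-L')g(L)\}=\int_0^\infty g'(x)(e^{-x}-e^{-2x})\,dx .
\end{equation}
It follows from $E\{\sign(L-L')1_{\{L>x\}}\}=e^{-x}-e^{-2x}$ and Fubini's theorem.

\begin{proof}[Proof of Theorem \ref{main_teo}]
{\it Preliminaries.} The $E_i$ are independent standard exponential by Lemma \ref{level_lem}, and $M_i=G(\tilde E_i)$ with $|\tilde E_i-E_i|\leq\eta E_i$. The median and upper quartile of the $\tilde E_i$ are $\log2$ and $\log4$, up to $O_P(K^{-1/2})$. As $G(2y)-2G(y)=\gamma G(y)^2$, we obtain $\tilde\tau=\gamma+O_P(K^{-1/2})$.

If $\eta$ is small, $y\geq0$ and $|\tilde y-y|\leq\eta y$, then
\begin{equation}\label{hbound}
0\leq h(\tilde y)\leq Ce^{\kappa y},\qquad|h(\tilde y)-h(y)|\leq C\eta e^{\kappa y}.
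\end{equation}
Put $h_i=h(\tilde E_i)$. Then $\max_{i\leq K}h_i=O_P(K^\kappa)=o_P(K^{1/2})$, and $e^{\kappa E_i}$ has a bounded moment of some order greater than two. The moment bound remains true given that storm $i$ is widespread, since that event has probability at least $1/C$. For the same reason $J\geq K/C$ with probability tending to one. In the next two steps we condition on the set of widespread storms.

{\it The value of $T$ at $\gamma$.} Put $\varepsilon_i=|\zeta(Y_i)|/r-1$. It is a function of the shape, and $\|\varepsilon_i\|_q\leq Cm^{-1/2}$ by \eqref{transfer} and Lemma \ref{conc_lem}. By (C3),
\[
|d_{pl}(e_i)|\leq\eta\{|d_{pl}(Y_i)|+C\delta^{\alpha/2}\}.
\]
The mean value theorem and \eqref{transfer} then give
\begin{equation}\label{pert}
\big\|\,|\zeta(Y_i+e_i)-\zeta(Y_i)|\,\big\|_q\leq C\eta r .
\end{equation}

Let $\varsigma_l^0=\sign(L_{2l}-L_{2l-1})$. These are independent symmetric signs, independent of all shapes. We can have $\varsigma_l\neq\varsigma_l^0$ only if $|L_{2l}-L_{2l-1}|\leq\eta(L_{2l}+L_{2l-1})$. This event has probability $\eta$ and is also independent of the shapes. Together with \eqref{Rzeta} and \eqref{pert}, this gives
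\begin{equation}\label{T0}
T(\gamma)/r=\sum_l\varsigma_l^0(\varepsilon_{2l}-\varepsilon_{2l-1})+O_P(K\eta)=O_P\{(K/m)^{1/2}+K\eta\}.
\end{equation}

{\it The slope of $T$.} Write $\tilde\zeta=\zeta(Y_i+e_i)$ and $\tilde h_p=h\{(Y_i+e_i)(s_{p1})\}\in[0,h_i]$. Then
\[
R_i(t)^2=\sum_p\tilde\zeta_p^2\{1+(t-\gamma)\tilde h_p\}^{-2}.
\]
If $|t-\gamma|h_i\leq1/2$, Taylor's formula gives
\[
|R_i(t)-R_i(\gamma)+(t-\gamma)rH_i|\leq C(t-\gamma)^2R_i(\gamma)h_i^2,\qquad H_i=\frac{\sum_p\tilde\zeta_p^2\tilde h_p}{r|\tilde\zeta|},
\]
with $0/0=0$. All moments of $R_i(\gamma)/r$ are bounded. By H\"older's inequality, so are $EH_i^2$ and $E\{R_i(\gamma)h_i^2/r\}$. Hence, for every fixed $z$ and uniformly in $|t-\gamma|\leq zK^{-1/2}$,
\begin{equation}\label{Tlin}
\frac{T(t)}r=\frac{T(\gamma)}r-(t-\gamma)\{\Gamma+O_P(K^{1/2})\},\qquad\Gamma=\sum_l\varsigma_l(H_{2l}-H_{2l-1}).
\end{equation}

Define $H_i^0$ as $H_i$ with $e_i=0$. Then
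\[
H_i^0=(1+\varepsilon_i)\sum_pw_ph(L_i+y_p),
\]
where the probability weights $w_p$ and the numbers $y_p\in[0,\omega_i]$ depend only on the shape. For a fixed shape, the derivative of $H_i^0$ in $L_i$ is at least $(1+\varepsilon_i)e^{-B(L_i+\omega_i)}\geq0$. By \eqref{signid}, for large $m$,
\[
E\{\varsigma_l^0(H_{2l}^0-H_{2l-1}^0)\}\geq C^{-1}E\{(1+\varepsilon_{2l})e^{-B\omega_{2l}}\}\geq1/C .
\]
The map $\zeta\mapsto\sum_p\zeta_p^2\tilde h_p/|\zeta|$ has Lipschitz constant at most $3h_i$. So \eqref{hbound} and \eqref{pert} give $E|H_i-H_i^0|\leq C\eta$. Replacing $\varsigma_l^0$ by $\varsigma_l$ changes the expectation by at most $C\eta^{1/2}$.

Eventually, therefore, the terms of $\Gamma$ have means at least $1/C$. They are independent with bounded variances, so $\Gamma\geq K/C$ with probability tending to one.

{\it Conclusion.} By \eqref{T0}, $T(\gamma)/r=o_P(K^{1/2})$. By \eqref{Tlin}, with probability tending to one $T$ takes opposite signs at $\gamma\pm K^{-1/2}$, and so has a zero between these points. Therefore
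\[
|\hat\tau-\gamma|\leq2|\tilde\tau-\gamma|+K^{-1/2}=O_P(K^{-1/2}).
\]
We may thus put $t=\hat\tau$ in \eqref{Tlin}, and \eqref{T0} gives the first assertion. Finally,
\[
\hat\gamma=\frac\gamma K\sum_{i=1}^K\tilde E_i+\frac1K\sum_{i=1}^K\log\{1+(\hat\tau-\gamma)h_i\}.
\]
The first term is $\gamma K^{-1}\sum E_i+O_P(\eta)$. The second is $O_P(|\hat\tau-\gamma|)$, because $|\hat\tau-\gamma|\max_ih_i=o_P(1)$ and $Eh_i\leq C$. The central limit theorem gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two_prop}]
Enlarge $B$ so that $|\gamma|\leq B$. Given that both storms are widespread, the event is $L_2>E_1$, which has conditional probability $Ee^{-E_1}\geq1/C$. On the event, $L_2-E_1$ is standard exponential by lack of memory, and $E_2=O_P(1)$.

The derivative of $-\log R_i(t)$ is a weighted mean of the numbers $X_{ij}/(1+tX_{ij})$, which increase with $X_{ij}$. With $x=\min_jX_{2j}$, it follows that
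\[
\frac d{dt}\log\frac{R_2(t)}{R_1(t)}\leq\frac{M_1}{1+tM_1}-\frac x{1+tx}<0 .
\]
So there is at most one solution. With probability arbitrarily close to one, this bound is below a fixed negative number on a fixed neighbourhood of $\gamma$. By Lemma \ref{conc_lem}, \eqref{transfer} and \eqref{Rzeta}, $\log\{R_2(\gamma)/R_1(\gamma)\}=O_P(m^{-1/2})$. The result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test_teo}]
(i) Condition on the set of widespread storms and on their shapes. By \eqref{Rzeta} this fixes the $D_l(\gamma)$. By Lemma \ref{level_lem} the $\varsigma_l$ are independent symmetric signs. Hoeffding's inequality gives the bound.

(ii) As before, $J\geq K/C$ with probability tending to one, and we condition on the set of widespread storms. Since $\Lambda_pX_i=e^{\gamma Y_i(s_{p1})}\zeta_p(Y_i)$, we have $R_i(0)=re^{\gamma L_i}\vartheta_i$. Here $\vartheta_i$ depends only on the shape, and
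\[
(1+\varepsilon_i)e^{-|\gamma|\omega_i}\leq\vartheta_i\leq(1+\varepsilon_i)e^{|\gamma|\omega_i}.
\]
Thus $E\vartheta_i\geq1/C$ and $\|\vartheta_i-1\|_2\leq C(m^{-1/2}+|\gamma|)$. Also $\|e^{\gamma L_i}-1\|_2\leq C|\gamma|$ for $|\gamma|\leq1/4$. By independence and \eqref{signid},
\[
E\{\varsigma_lD_l(0)\}=\frac{r\gamma(E\vartheta_{2l}+E\vartheta_{2l-1})}{(1-\gamma)(2-\gamma)},\qquad ED_l(0)^2\leq Cr^2(m^{-1}+\gamma^2).
\]
Hence $|ET(0)|\geq rK|\gamma|/C$. Both $T(0)-ET(0)$ and $\{\sum_lD_l(0)^2\}^{1/2}$ are $O_P\{r(K/m+K\gamma^2)^{1/2}\}$, which is $o_P(rK|\gamma|)$ under the stated conditions.
\end{proof}

For the lower bound we need a composition estimate of the type introduced by Moser (1966), and we include its short proof. Let $\Delta_wf(x)=f(x+w)-f(x)$. For continuous compactly supported $f$ on $\R^2$, put
\[
[f]^2=\iint|\Delta_w^2f(x)|^2|w|^{-4-\alpha}\,dx\,dw .
\]
By Plancherel's theorem this is a constant multiple of $\int|\hat f(\xi)|^2|\xi|^{2+\alpha}d\xi$.

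\begin{lemma}\label{moser_lem}
If $g$ is twice continuously differentiable and $g(0)=0$, then
\[
[g\circ f]\leq C\left(\sup|g'|+\|f\|_\infty\sup|g''|\right)[f],
\]
where the suprema are over $[-\|f\|_\infty,\|f\|_\infty]$.
\end{lemma}

\begin{proof}
Let $N^4=\iint|\Delta_wf(x)|^4|w|^{-4-\alpha}dx\,dw$, which is finite if $f$ is smooth. The identity $2\Delta_w=\Delta_{2w}-\Delta_w^2$ and the bound $|\Delta_w^2f|\leq4\|f\|_\infty$ give
\[
2N\leq2^{(2+\alpha)/4}N+2(\|f\|_\infty[f])^{1/2}.
\]
Since $\alpha<2$, it follows that $N^2\leq C\|f\|_\infty[f]$. Mollification and Fatou's lemma extend this to general $f$. Taylor's formula at $f(x+w)$ gives
\[
|\Delta_w^2(g\circ f)(x)|\leq\sup|g'|\,|\Delta_w^2f(x)|+\tfrac12\sup|g''|\{|\Delta_wf(x)|^2+|\Delta_wf(x+w)|^2\}.
\]
Hence $[g\circ f]\leq\sup|g'|\,[f]+\sup|g''|\,N^2$.
\end{proof}

\begin{lemma}\label{kl_lem}
Let $Y$ have the law \eqref{storm} under (C1) with $c\equiv1$, for any $m\geq2$ distinct stations. Let $g$ be smooth and bounded, with
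\[
g(0)=0,\qquad|g'|\leq1/2,\qquad|g'(y)|+|g''(y)|\leq\epsilon\,e^{\kappa\max(y,0)}.
\]
Apply $g$ to vectors coordinatewise. Then the Kullback--Leibler divergence of the law of $Y+g(Y)$ from that of $Y$ is at most $Cm\epsilon^2$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $\{W(s_j)\}_j$, which is invertible by \eqref{spectral}. Integrating out $x$ in \eqref{storm} shows that $Y$ has a density proportional to $e^{-\Psi(y)}$ on $\{\max y>0\}$. Here $\Psi$ is a quadratic polynomial whose Hessian $\Theta$ satisfies
\[
y^T\Theta y=\min_{x\in\R}\,(y-x1)^T\Sigma^{-1}(y-x1).
\]
The map $y\mapsto y+g(y)$ is a diffeomorphism of $\{\max y>0\}$ onto itself. So the divergence is
\[
E\Big[\Psi\{Y+g(Y)\}-\Psi(Y)-\sum_j\log\{1+g'(Y_j)\}\Big].
\]
With the other coordinates fixed, $y_j$ ranges over $\R$ or $(0,\infty)$. As $g(0)=0$, integration by parts gives $E\{g(Y_j)\partial_j\Psi(Y)\}=Eg'(Y_j)$. The divergence therefore equals
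\begin{equation}\label{KL}
\tfrac12E\{g(Y)^T\Theta g(Y)\}+\sum_jE[g'(Y_j)-\log\{1+g'(Y_j)\}].
\end{equation}
The second term is at most $\sum_jEg'(Y_j)^2\leq m\epsilon^2/(1-2\kappa)$.

For the first term, let $\cH$ be the reproducing kernel Hilbert space of $W$. Recall that $y^T\Sigma^{-1}y$ is the least value of $\|\psi\|_\cH^2$ over $\psi\in\cH$ with $\psi(s_j)=y_j$ for all $j$. By \eqref{spectral}, $\cH$ consists of the real functions
\[
\psi(s)=\int(e^{\mathrm i\xi\cdot s}-e^{\mathrm i\xi\cdot s_0})\beta(\xi)\,d\xi,\qquad\|\psi\|_\cH^2=\inf_\beta\int|\beta|^2/f_v<\infty .
\]
Fix a smooth function $\chi$ equal to one on $S$ and supported in $[-1,2]^2$. We use two consequences of this description.

(a) If $\psi$ is continuous and compactly supported, with $\psi(s_0)=0$ and $[\psi]<\infty$, then $\|\psi\|_\cH\leq C[\psi]$. This follows by Fourier inversion.

(b) For $\psi\in\cH$ we have $[\chi\psi]\leq C\|\psi\|_\cH$. Indeed, the frequencies $|\xi|\leq1$ contribute a function that is bounded by $C\|\psi\|_\cH$ on $[-1,2]^2$, together with its first two derivatives. The other frequencies contribute a constant and an element of the Sobolev space $H^{1+\alpha/2}(\R^2)$, each of size at most $C\|\psi\|_\cH$. Multiplication by $\chi$ is bounded on that space.

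Let $\bar W(s)=E\{W(s)\mid W(s_1),\ldots,W(s_m)\}$ and
\[
F=\chi\,\{\bar W-v(\cdot-s_0)/2\}.
\]
Then $F(s_j)=V_j$. The variable $\|\bar W\|_\cH^2$ is chi-squared with $m$ degrees of freedom, so (b) gives $E[F]^4\leq Cm^2$. By Jensen's inequality, $\|F\|_\infty$ has exponential moments of all orders, bounded uniformly over the networks.

At the point $y=x+V$ we have $g(y_j)=g(x)+\psi(s_j)$, where $\psi=g(x+F)-g(x)$. If $x+\max V>0$, then (a) and Lemma \ref{moser_lem} give
\[
g(y)^T\Theta g(y)\leq\|\psi\|_\cH^2\leq C\epsilon^2e^{2\kappa(x+\|F\|_\infty)}(1+\|F\|_\infty)^2[F]^2 .
\]
Integrate against $e^{-x}dx$ over $x>-\|F\|_\infty$, and use $2\kappa<1$ and $Ee^{\max V}\geq1$. We find
\[
E\{g(Y)^T\Theta g(Y)\}\leq C\epsilon^2E\left\{e^{\|F\|_\infty}(1+\|F\|_\infty)^2[F]^2\right\}\leq Cm\epsilon^2 .
\]
Together with \eqref{KL} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower_teo}]
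The variogram $b^2v$ has matrix $b^{2/\alpha}A$, and $v(\cdot-s_0)$ is smooth on $S$. So (C1) and (C3) hold with $2B$ when $|a|$ is small.

{\it The model $P_1$.} Put $\Delta=a(Km)^{-1/2}$ and $y_K=\log(2K/\theta)$. For $y\geq-1$ we have $|h(y)|+|h'(y)|\leq Ce^{\kappa\max(y,0)}$. On $[-1,y_K+1]$, therefore, $|\Delta h|\leq C|a|\theta^{-\kappa}$, which is at most $1/3$ for small $|a|$.

Let $\chi_K:\R\to[0,1]$ be smooth, equal to one on $[0,y_K]$ and zero outside $[-1,y_K+1]$, with $|\chi_K'|\leq2$. Define $g$ by
\[
g(0)=0,\qquad g'(y)=\chi_K(y)\left\{\frac1{1+\Delta h(y)}-1\right\}.
\]
It satisfies the conditions of Lemma \ref{kl_lem} with $\epsilon=C|\Delta|$. The derivative of $G_{\gamma+\Delta}^{-1}\circ G_\gamma$ is $1/(1+\Delta h)$, so
\[
G_\gamma(y)=G_{\gamma+\Delta}\{y+g(y)\}\qquad(0\leq y\leq y_K).
\]
Also $y+g(y)$ has the sign of $y$.

The probability that some $E_i$ exceeds $y_K$ is at most $\theta/2$. Outside this event, the data under $P_0$ are obtained by applying $G_{\gamma+\Delta}$ to the positive parts of the vectors $Y_i+g(Y_i)$. The data under $P_1$ are obtained by applying the same map to the $Y_i$. By Lemma \ref{kl_lem} and Pinsker's inequality, the total variation distance is at most
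\[
\theta/2+C(Km\Delta^2)^{1/2}=\theta/2+C|a| .
\]

{\it The model $P_2$.} Let $V$ be the spectral vector under $P_0$. Under $P_2$ it is
\[
bW-b^2v(\cdot-s_0)/2+b(b-1)v(\cdot-s_0)/2=bV .
\]
Moreover $b^{-1}G_{\gamma/b}(by)=G_\gamma(y)$. Under both models a storm is therefore recorded as $G_\gamma$ applied to the positive part of $x+V$.

The law of $(x,V)$ is carried by $\{x+\max V>0\}$. Its density with respect to the product of Lebesgue measure and the Gaussian law of $V$ is proportional to $e^{-x}$ under $P_0$, and to $e^{-bx}$ under $P_2$. The divergence between these two laws is
\[
\log E_0\exp\{-(b-1)(x-E_0x)\},
\]
where $E_0$ denotes expectation under the first. Under that law $x+\max V$ is standard exponential and independent of $V$, and $\max V$ has bounded exponential moments, as in Lemma \ref{level_lem}. So $E_0e^{|x|/2}\leq C$, and the divergence is at most $C(b-1)^2$ when $|b-1|\leq1/4$. For $K$ storms it is at most $Ca^2$. Pinsker's inequality bounds the total variation distance by $C|a|$.

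{\it Conclusion.} Take $\theta=1/2$ and $a=a_0$. One of $P_1$ and $P_2$ has an index that differs from $\gamma$ by at least a constant multiple of \eqref{rate}. Its total variation distance from $P_0$ is at most $1/2$. Under that model or under $P_0$, any estimator then errs by at least half the difference with probability at least $1/4$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ahmed, H. and Einmahl, J. H. J. (2019). Improved estimation of the extreme value index using related variables. {\it Extremes} 22, 553--569.

Bartlett, M. S. (1947). The use of transformations. {\it Biometrics} 3, 39--52.

Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. {\it J. R. Statist. Soc.} B 26, 211--252.

Buishand, T. A., de Haan, L. and Zhou, C. (2008). On spatial extremes: with application to a rainfall problem. {\it Ann. Appl. Statist.} 2, 624--642.

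Chan, G. and Wood, A. T. A. (2004). Estimation of fractal dimension for a class of non-Gaussian stationary processes and fields. {\it Ann. Statist.} 32, 1222--1260.

Daouia, A., Padoan, S. A. and Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.

Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. {\it Statist. Interface} 8, 9--17.

Drees, H., de Haan, L. and Turkman, F. (2018). Extreme value estimation for discretely sampled continuous processes. {\it Extremes} 21, 533--550.

Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. {\it J. R. Statist. Soc.} B 78, 31--51.

Einmahl, J. H. J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space-time trend in extreme events. {\it Ann. Statist.} 50, 30--52.

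Falk, M. (1995). Some best parameter estimates for distributions with finite endpoint. {\it Statistics} 27, 115--125.

Ferreira, A. and de Haan, L. (2014). The generalized Pareto process; with a view towards application and simulation. {\it Bernoulli} 20, 1717--1737.

Ferreira, A., Friederichs, P., de Haan, L., Neves, C. and Schlather, M. (2017). Estimating space-time trend and dependence of heavy rainfall. arXiv:1707.04434.

Grimshaw, S. D. (1993). Computing maximum likelihood estimates for the generalized Pareto distribution. {\it Technometrics} 35, 185--191.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.} 3, 1163--1174.

Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 33, 407--436.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. {\it Ann. Probab.} 37, 2042--2065.

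Medovikov, I., Panchenko, V. and Prokhorov, A. (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations, I. {\it Ann. Scuola Norm. Sup. Pisa} 20, 265--315.

Pickands, J. (1975). Statistical inference using extreme order statistics. {\it Ann. Statist.} 3, 119--131.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In {\it Probability and Analysis}, Lecture Notes in Mathematics 1206, 167--241. Springer.

Robert, C. Y. (2020). Power variations for a class of Brown--Resnick processes. {\it Extremes} 23, 215--244.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. {\it J. Amer. Statist. Assoc.} 99, 250--261.

\endgroup

\end{document}
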